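# Tuning the varying kernel density estimator on $\mathbb R_+$: a sharp threshold at the origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying kernel density estimators of Mnatsakanov and Sarkisian depend on one parameter $\alpha$. For square integrable densities $f$, we study the ratio of the Integrated Squared Error of a data-driven estimator to that of the best $\alpha$. If $f(x)=O(x^{-1/5})$ as $x\to0$, the ratio for least-squares cross-validation tends to one in probability, even when the Mean Integrated Squared Error is infinite. The order $x^{-1/5}$ is exact. Under any non-increasing envelope that is not $O(x^{-1/5})$, every estimator fails at some smooth density: for each $M\ge1$ its ratio exceeds $M$ with probability at least $c/\sqrt M$ along a subsequence. Nevertheless, the cross-validation ratio is bounded in probability for every square integrable density, with an asymptotic bound that does not depend on the density.

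*AMS subject classification:* primary 62G07; secondary 62G20.

*Keywords:* Varying kernel density estimator; Integrated Squared Error; cross-validation; lower bound; Mellin transform.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and square integrable density $f$ on $\mathbb R_+=(0,\infty)$. The two varying kernel density estimators (vKDEs) of Mnatsakanov and Sarkisian (2012) are the cases $a=0$ and $a=1$ of

$$\widehat f_\alpha(x)=\frac1n\sum_{i=1}^nk_\alpha(x,X_i),\qquad k_\alpha(x,u)=\frac{1}{u\,\Gamma(\alpha+a)}\Big(\frac{\alpha x}{u}\Big)^{\alpha+a}e^{-\alpha x/u}.\tag{1.1}$$

For $a=1$ they obtained the rate $n^{-4/5}$ for the Mean Integrated Squared Error (**MISE**), under assumptions that include

$$\int_0^\infty \frac{f(x)}{x}\,dx<\infty,\tag{1.2}$$

$$\int_0^\infty\{x^2f''(x)\}^2dx<\infty.\tag{1.3}$$

They obtained the rate $n^{-2/3}$ with (1.3) replaced by

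$$\int_0^\infty\{xf'(x)\}^2dx<\infty.\tag{1.4}$$

Their optimal values of $\alpha$ depend on these unknown integrals. In simulations they used least-squares cross-validation (CV), without a theoretical analysis. Here we determine how far their results extend to a data-driven $\alpha$.

Write $\|\cdot\|$ for the norm of $L_2(\mathbb R_+)$ and $\mathbf{ISE}(\alpha)=\|\widehat f_\alpha-f\|^2$. We measure any estimator $\widetilde f_n$ by

$$\rho_n(\widetilde f_n)=\frac{\|\widetilde f_n-f\|^2}{\inf_{\alpha\in\mathbb N}\mathbf{ISE}(\alpha)},$$

and write $\rho_n^{\rm cv}$ for the ratio of the cross-validated vKDE.

Least-squares CV goes back to Rudemo (1982) and Bowman (1984). For the traditional kernel estimator, Stone (1984), strengthening Hall (1983), proved that the corresponding ratio tends to one almost surely for every bounded density. Lerasle et al. (2016) gave oracle inequalities with leading constant tending to one for general kernels, assuming that both the density and the kernels are bounded. These results do not apply to (1.1). The squared norm of $k_\alpha(\cdot,u)$ is proportional to $1/u$, so the **MISE** is infinite for every $\alpha$ when (1.2) fails, as it does for the exponential density.

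Hall (1992) met a related difficulty for variable bandwidth estimators and removed it by putting a compactly supported weight in the loss. Data-driven rules for other estimators based on the Mellin transform appear in Geenens (2017) and Brenner Miguel et al. (2021). On the negative side, Devroye and Lugosi (2000) showed that a whole bandwidth function cannot be tuned optimally in $L_1$. We show that for the vKDE an obstruction arises with a single scalar parameter, and we locate it exactly.

The following statements hold for both values of $a$ and for $f\in L_2$.

- If $f(x)=O(x^{-1/5})$ as $x\to0$, then $\rho_n^{\rm cv}\to1$ in probability. The same holds under (1.2) alone, under (1.3) alone, or when $f$ is monotone near zero (Theorem 4.1 and Corollary 4.1).
- Let $b$ be positive, non-increasing and not $O(x^{-1/5})$ at zero. For any estimators, of kernel type or not, there is a smooth density satisfying (1.4), with $f\le b$ on $(0,1]$, such that $\limsup_n\mathbf P(\rho_n>M)\ge c/\sqrt M$ for all $M\ge1$ (Theorem 5.1).
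- With no further assumption, $\lim_{M\to\infty}\sup_f\limsup_n\mathbf P(\rho_n^{\rm cv}>M)=0$ (Theorem 4.2).

The exponent has a simple explanation. A peak at $x$ with mass $1/n$ and relative width $n^{-1/5}$ has squared norm of order $n^{-9/5}/x$. This equals the usual error $n^{-4/5}$ when $x=1/n$, and the height of the peak is then $x^{-1/5}$. A higher peak can decide the best $\alpha$ while contributing only one observation, which does not reveal its width.

Section 2 contains the assumptions and bounds for the kernels. In Section 3 we approximate the **ISE** and the CV criterion uniformly in $\alpha$. As in Stone (1984), we separate linear and degenerate quadratic terms; conditioning on the smallest observation takes the place of moment assumptions. Section 4 gives the upper bounds and Section 5 the lower bound.

## 2. Preliminaries and assumptions

Throughout, $a\in\{0,1\}$ is fixed and $f\in L_2(\mathbb R_+)$. For real $\alpha\ge1$ we write $h=\alpha^{-1/2}$. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. The standard normal density is $\varphi$, and $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$.

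Let $\alpha_{\rm cv}$ be the smallest minimizer over all positive integers of

$$\mathbf{CV}(\alpha)=\|\widehat f_\alpha\|^2-\frac2{n(n-1)}\sum_{i\ne j}k_\alpha(X_i,X_j).$$

For $a=1$ and $a=0$ this is, respectively, the criterion $M_2$ and $M_3$ of Mnatsakanov and Sarkisian (2012). The minimizer exists almost surely, since Lemma 2.1 below gives $\mathbf{CV}(\alpha)\to\infty$ when the observations are distinct.

Put $\Phi(x)=\int_x^\infty u^{-1}f(u)\,du$. In Section 4.1 we assume one of the two conditions

$$\Phi(x/2)/\Phi(x)\to1,\quad\text{as }x\to0,\tag{2.1}$$

$$xf(x)^5/\Phi(x/2)^3\to0,\quad\text{as }x\to0.\tag{2.2}$$

Let $G_\alpha(x,u)=\int k_\alpha(z,x)k_\alpha(z,u)\,dz$ and $d=\log(x/u)$. Direct calculation gives

$$k_\alpha(x,u)=\frac{\kappa_\alpha(d)}{\sqrt{xu}},\qquad \kappa_\alpha(d)=\frac{\alpha^{\alpha+a}e^{-\alpha}}{\Gamma(\alpha+a)}\exp\{(a+\tfrac12)d-\alpha(e^d-1-d)\},$$

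$$G_\alpha(x,u)=\frac{A_\alpha\{\cosh(d/2)\}^{-2\alpha-2a-1}}{\sqrt{xu}},\qquad A_\alpha=\frac{\Gamma(2\alpha+2a+1)}{\alpha\,2^{2\alpha+2a+1}\,\Gamma(\alpha+a)^2}.$$

**Lemma 2.1.** *Let $k(x,u)=(xu)^{-1/2}\kappa(d)$ be $k_\alpha$, its transpose, or $G_\alpha$. Then*

$$k(x,u)\le\frac{Ce^{-c|d|/h}}{h\max(x,u)},\qquad|\kappa'(d)|\le Ch^{-2}e^{-c|d|/h}.\tag{2.3}$$

*Moreover, $c\le hA_\alpha\le C$, and $\kappa_\alpha\ge c/h$ on $[0,h]$. As $\alpha\to\infty$, $h\kappa_\alpha(hz)\to\varphi(z)$ locally uniformly and in $L_2(\mathbb R)$.*

**Proof.** By Stirling's formula, $hA_\alpha$ has a positive limit and $h\kappa_\alpha(0)\to\varphi(0)$. Both $e^d-1-d$ and $\log\cosh(d/2)$ are at least $c\min(d^2,|d|)$, and the first is at least $ce^d$ for $d\ge1$. Hence $\kappa(d)\le Ch^{-1}e^{-|d|/2-c|d|/h}$, which is the first bound in (2.3).

The logarithmic derivatives of the two profiles are $a+\frac12-\alpha(e^d-1)$ and $-(\alpha+a+\frac12)\tanh(d/2)$. The same inequalities therefore give the second bound. The remaining assertions follow from Taylor's formula and dominated convergence. $\square$

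The map $g\mapsto g^\circ(y)=e^{y/2}g(e^y)$ is an isometry of $L_2(\mathbb R_+)$ onto $L_2(\mathbb R)$. The Fourier transform of $g^\circ$ is the Mellin transform $\mathcal Mg(\tau)=\int x^{-1/2+i\tau}g(x)\,dx$. The operator $T_\alpha g=\int k_\alpha(\cdot,u)g(u)\,du$ satisfies $(T_\alpha g)^\circ=\kappa_\alpha*g^\circ$, so it multiplies $\mathcal Mg$ by

$$m_\alpha(\tau)=\frac{\Gamma(\alpha+a+s)}{\alpha^s\,\Gamma(\alpha+a)},\qquad s=\tfrac12+i\tau.$$

Put $\ell_h(\tau)=\min\{1,h^2(1+\tau^2)\}$.

**Lemma 2.2.** *For all $\alpha\ge1$ and $\tau\in\mathbb R$,*

$$|m_\alpha|\le C(1+h^2\tau^2)^{-3/2},\qquad|\alpha\,\partial_\alpha m_\alpha|\le Ch^2(1+\tau^2)|m_\alpha|,\qquad c\,\ell_h\le|1-m_\alpha|\le C\ell_h.$$

**Proof.** Jensen's inequality gives $m_\alpha(0)^2<1+a/\alpha$, and

$$|m_\alpha(\tau)|^2=m_\alpha(0)^2\prod_{j\ge0}\Big\{1+\frac{\tau^2}{(\alpha+a+\frac12+j)^2}\Big\}^{-1}\le\frac{1+1/\alpha}{1+\tau^2/(\alpha+\frac32)}.\tag{2.4}$$

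Keeping only the first $3\lceil\alpha\rceil$ factors and using Bernoulli's inequality proves the first bound.

The digamma function satisfies $\psi'(z)=z^{-1}+\frac12z^{-2}+O(|z|^{-3})$ for $\operatorname{Re}z\ge1$. Therefore

$$\alpha\,\partial_\alpha\log m_\alpha=s\int_0^1\{\alpha\psi'(\alpha+a+vs)-1\}\,dv$$

is $O(|s|^2/\alpha)$, which proves the second bound. The same expansion shows that this expression equals $-s(s+2a-1)/(2\alpha)+O(|s|^3/\alpha^2)$. Integrating from $\alpha$ to infinity, we get

$$\log m_\alpha=\frac{s(s+2a-1)}{2\alpha}+O(|s|^3/\alpha^2).$$

Since $|s+2a-1|\ge|s|$, the third assertion follows when $h|s|\le\delta$, for a small absolute constant $\delta$.

When $h|s|>\delta$, it remains to show that $|1-m_\alpha|\ge c$. For large $\alpha$ this follows from (2.4). For bounded $\alpha$, by the first bound and compactness, it suffices to check that $m_\alpha(\tau)\ne1$.

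If $a=0$, then $|m_\alpha|\le m_\alpha(0)<1$. If $a=1$, log-convexity of $\Gamma$ gives $m_\alpha(0)>1$, and by (2.4) we need only consider $0<\tau^2\le5/2$. Set $x=\alpha+\frac32$. We have

$$\log(x-1)<\psi(x)<\log x,\qquad 0\le\operatorname{Re}\psi(x+i\tau)-\psi(x)\le\tau^2\sum_{j\ge0}(x+j)^{-3}.$$

So the derivative of $\arg m_\alpha$, which is $\operatorname{Re}\psi(x+i\tau)-\log\alpha$, lies in $(0,2)$ on this range. Thus $0<|\arg m_\alpha(\tau)|<2\pi$. $\square$

## 3. ISE and the CV criterion

Let $t=\min_iX_i$. Given $t$, the remaining observations, in random order, form an independent sample $Y_1,\dots,Y_{n-1}$ from the density $p=f\,1_{(t,\infty)}/\{1-F(t)\}$. Let $P'$ be their empirical measure. Identifying densities with measures, put $\zeta=P'-p$ and $q=f\,1_{(0,t]}$. Define

$$D=\int\frac{p(x)}x\,dx,\qquad V=\frac1{n^2t}+\frac Dn,\qquad\widehat V=\frac1{n^2}\sum_{i=1}^n\frac1{X_i},\qquad\theta=\frac1{n^2tV}\le1,$$

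$$\omega(h)^2=\|q\|^2+\frac1{2\pi}\int\ell_h^2\,|\mathcal Mp|^2d\tau,\qquad R(h)=\frac Vh+\omega(h)^2.$$

The function $\omega$ is continuous and non-decreasing. It satisfies $\omega(\lambda h)\le\lambda^2\omega(h)$ for $\lambda\ge1$, and $\omega(h)\ge h^2\|p\|$ for $h\le1$. Define $h_0$ and $R_0$ by

$$R_0=V/h_0=\omega(h_0)^2,$$

and let $\alpha_0=h_0^{-2}$. Then $R(h)\ge R_0$ for all $h$.

As $n\to\infty$, we have $\|q\|\to0$ and $\|p\|\to\|f\|$ almost surely, while $nF(t)$ converges in law to a standard exponential variable. By the Cauchy–Schwarz inequality,

$$(n^2t)^{-1}\le\|q\|^2/\{nF(t)\}^2,\qquad D/n\le\|p\|(n^2t)^{-1/2}.$$

Hence $V\to0$ in probability. It follows that, with probability tending to one,

$$h_0^5\le V/\|p\|^2,\tag{3.1}$$

and that $h_0\to0$ in probability.

Fix $K\ge4$ and let $n\ge2K$. Call $t$ *regular* if $nF(t)\le K$ and $h_0\le1$. Inequality (3.1) holds for every regular $t$. Introduce

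$$\nu(dx)=\frac{p(x)+q(x)}{\max(x,t)}\,dx,\qquad S(r)=\sup_{x>0}\frac{\nu([x,xe^r])}{nV},\qquad\eta=S(h_0).$$

For regular $t$, the total mass of $\nu$ is $D+F(t)/t\le KnV$, so $S\le K$.

**Lemma 3.1.** *If $t$ is regular, then*

$$\eta\le\min\{4,\;h_0+4\theta^{1/6}\},\qquad S(r)\le C_K(\eta r/h_0)^{1/4}\quad\text{for all }r>0.\tag{3.2}$$

**Proof.** Let $0<H\le1$, and let $u_H$ be the uniform density on $[-H,H]$. In the variable $y=\log x$, the part of $\nu$ on $(t,\infty)$ has density $e^{-y/2}p^\circ(y)$. We have

$$e^{-y/2}(u_H*p^\circ)(y)\le D/H,\qquad\|p^\circ-u_H*p^\circ\|_{L_2(\mathbb R)}\le2\omega(H),$$

the latter by Plancherel's theorem. So this part gives $[x,xe^r]$ a mass of at most $rD/H+2\sqrt{r/t}\,\omega(H)$. The part on $(0,t]$ gives it at most $\sqrt{r/t}\,\|q\|$. Thus

$$S(r)\le r/H+3\sqrt{\theta r/V}\,\omega(H).$$

Taking $H=h_0$ gives $S(r)\le4\sqrt{r/h_0}$ for $r\le h_0$. Taking $r=h_0$ and $H=\min(1,\theta^{-1/6}h_0)$ gives $\eta\le h_0+4\theta^{1/6}$.

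Finally, $S(r)\le\min\{\eta,4\sqrt{r/h_0}\}$ for $r\le h_0$, and $S(r)\le\min\{K,2\eta r/h_0\}$ for $r\ge h_0$. These imply the last assertion. $\square$

The main term and the scale of the remainders will be

$$\Lambda(\alpha)=A_\alpha\widehat V+\|T_\alpha p-p\|^2+\|q\|^2,\qquad\Delta(h)=R_0^{1/16}R(h)^{15/16}.$$

Note that $R_0\le\Delta(h)\le R(h)$, and that

$$(V/h)(h/h_0)^\beta\le\Delta(h)\qquad\text{for }1/16\le\beta\le1.\tag{3.3}$$

**Theorem 3.1.** *For regular $t$ there are random variables $\gamma$ and $Z\ge0$, not depending on $\alpha$, such that for all $\alpha\ge1$*

$$|\mathbf{ISE}(\alpha)-\Lambda(\alpha)|+|\mathbf{CV}(\alpha)-\gamma-\mathbf{ISE}(\alpha)|\le Z\Delta(h),$$

*and*

$$\mathbf E(Z\mid t)\le C_K(\eta^{1/8}+n^{-1}).\tag{3.4}$$

**Proof.** All expectations are conditional on $t$. Call a quantity *negligible* if its modulus is at most $Z\Delta(h)$ for all $\alpha$, with some $Z$ satisfying (3.4). Write $\approx$ for equality up to negligible terms. Let $k$ be any of the kernels of Lemma 2.1, and put $k(\mu,\mu')=\iint k(x,u)\,\mu(dx)\,\mu'(du)$.

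*Step 1: terms with an extra factor $1/n$.* Apply (2.3) and sum over intervals of logarithmic length $h$. With (3.2) and (3.3), this gives

$$\frac1n\sup_{x>0}k(\delta_x,p)+\frac1n\sup_{x\ge t}k(\delta_x,q)\le\frac{CVS(h)}h\le C_K\eta^{1/4}\Delta(h).\tag{3.5}$$

In particular, $\|T_{\alpha_0}p\|^2=G_{\alpha_0}(p,p)\le Cn\eta R_0$. Lemma 2.2 gives $\|T_{\alpha_0}p-p\|^2\le CR_0$, so

$$\|p\|^2/n\le C(\eta+n^{-1})R_0.\tag{3.6}$$

*Step 2: boundary terms and degenerate terms.* Put

$$U(k)=\frac1{(n-1)(n-2)}\sum_{i\ne j}k(\delta_{Y_i}-p,\delta_{Y_j}-p).$$

Let $W_1(r)=U(w_r)$, where $w_r(x,u)=(xu)^{-1/2}1\{|d|\le r\}$, and let $W_2(r)=n^{-1}\int_{[t,te^r]}u^{-1}P'(du)$. By degeneracy of $U$,

$$\mathbf EW_1(r)^2\le Cn^{-2}\iint w_r(x,u)^2p(x)p(u)\,dx\,du\le CV^2S(r).$$

Also $\mathbf EW_2(r)\le VS(r)$.

If $\bar\kappa$ is the even part of $\kappa$, then $U(k)=-\int_0^\infty\bar\kappa'(r)W_1(r)\,dr$. For $x\le t\le u$ we have $|d|\ge\log(u/t)$. Hence (2.3) yields

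$$|U(k)|+\frac1n\sup_{x\le t}k(\delta_x,P')\le\frac C{h^2}\int_0^\infty e^{-cr/h}\{|W_1(r)|+W_2(r)\}\,dr.\tag{3.7}$$

Define

$$Z_1=\frac1V\int_0^\infty\frac{|W_1(r)|+W_2(r)}{(r/h_0)^{1/16}+(r/h_0)^{1/4}}\,\frac{dr}r.$$

By (3.2), the numerator has mean at most $C_KV(\eta r/h_0)^{1/8}$. Thus $\mathbf EZ_1\le C_K\eta^{1/8}$. The right-hand side of (3.7) is at most

$$CZ_1\frac Vh\{(h/h_0)^{1/16}+(h/h_0)^{1/4}\},$$

and so it is negligible by (3.3).

*Step 3: linear terms.* On an interval $J$ of length $h$, every $v\in H^1(\mathbb R)$ satisfies $\sup_Jv^2\le2h^{-1}\int_Jv^2+2h\int_J(v')^2$. Apply this to $v=g^\circ$ and sum over a partition of $\mathbb R$. We obtain

$$\mathbf E\,\zeta(g)^2\le\frac1{n-1}\int g^2p\le\frac{CVS(h)}h\int(1+h^2\tau^2)|\mathcal Mg|^2d\tau.\tag{3.8}$$

Let $Q_\alpha$ be $T_\alpha$, its adjoint $T_\alpha^*$, or $T_\alpha^*T_\alpha$, and put $g_\alpha=\alpha\,\partial_\alpha Q_\alpha p$. By Lemma 2.2, the map $\alpha\mapsto(Q_\alpha p)^\circ$ is continuously differentiable in $H^1(\mathbb R)$, and

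$$(1+h^2\tau^2)^{1/2}|\mathcal Mg_\alpha|\le C\ell_h|\mathcal Mp|.$$

Hence (3.8) and (3.2) give

$$\mathbf E|\zeta(g_\alpha)|\le C_K\eta^{1/8}R_0^{1/2}(h_0/h)^{3/8}\omega(h).$$

Let $\Delta_1(h)=R_0(h_0/h)^{15/16}$ for $h\le h_0$, and $\Delta_1(h)=R_0^{1/2}\omega(h)$ for $h\ge h_0$. Then $\Delta_1\le\Delta$, and

$$\frac{\mathbf E|\zeta(g_\alpha)|}{\Delta_1(h)}\le C_K\eta^{1/8}\min\{(h/h_0)^{9/16},(h_0/h)^{3/8}\}.$$

So $Z_2=\int_1^\infty|\zeta(g_\alpha)|\,\Delta_1(h)^{-1}\,d\alpha/\alpha$ has mean at most $C_K\eta^{1/8}$. The function $\Delta_1$ does not decrease as $h$ moves away from $h_0$. Integrating from $\alpha_0$ to $\alpha$ therefore shows that

$$|\zeta(Q_\alpha p)-\zeta(Q_{\alpha_0}p)|\le Z_2\Delta(h).$$

Next, (3.8) with $h=h_0$ and Lemma 2.2 give $\mathbf E|\zeta(T_{\alpha_0}^*(T_{\alpha_0}p-p))|\le C\eta^{1/2}R_0$. We conclude that

$$\zeta(T_\alpha p)\approx\zeta(T_{\alpha_0}p),\qquad\zeta(T_\alpha^*T_\alpha p)\approx\zeta(T_\alpha^*p).\tag{3.9}$$

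*Step 4: the two criteria.* Hoeffding's decomposition reads

$$\frac1{(n-1)(n-2)}\sum_{i\ne j}k(Y_i,Y_j)=k(p,p)+k(\zeta,p)+k(p,\zeta)+U(k).$$

By (3.5), multiplying the first three terms on the right by $1+O_K(1/n)$ changes them negligibly. By (3.7), $U(k)$ and $n^{-2}\sum_jk(t,Y_j)$ are negligible. Since $G_\alpha(u,u)=A_\alpha/u$, it follows that

$$\|\widehat f_\alpha\|^2\approx A_\alpha\widehat V+\|T_\alpha p\|^2+2\zeta(T_\alpha^*T_\alpha p),$$

$$\frac1{n(n-1)}\sum_{i\ne j}k_\alpha(X_i,X_j)\approx\langle T_\alpha p,p\rangle+\zeta(T_\alpha p)+\zeta(T_\alpha^*p).$$

We have $f=\{1-F(t)\}p+q$, and $q$ has mass at most $K/n$. Using (3.5) and (3.7) again,

$$\langle\widehat f_\alpha,f\rangle=k_\alpha\big(f,\;n^{-1}\delta_t+(1-n^{-1})P'\big)\approx\langle T_\alpha p,p\rangle+\zeta(T_\alpha^*p).$$

Finally, $\|f\|^2\approx\|p\|^2+\|q\|^2$ by (3.6). These four relations and (3.9) prove the theorem with $\gamma=-\|f\|^2-2\zeta(T_{\alpha_0}p)$. $\square$

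Let $\Omega_K$ be the event that $t$ is regular and $K^{-1}\le\widehat V/V\le K$.

**Corollary 3.1.** *We have $\limsup_n\mathbf P(\Omega_K^c)\le18/K$. There is a constant $z_K>0$ such that, on $\Omega_K$,*

$$\rho_n^{\rm cv}\le1+C_KZ\quad\text{if }Z\le z_K.\tag{3.10}$$

*Moreover, on $\Omega_K$ and for any value of $Z$,*

$$\mathbf{ISE}(\alpha_{\rm cv})\le C_K(1+Z)^{16}R_0.\tag{3.11}$$

**Proof.** Given $t$, the variable $\widehat V/V$ is at least $\theta$, has mean in $[1/2,1]$, and has variance at most $\theta$. So the conditional probability of $\widehat V/V<1/K$ is zero if $\theta\ge1/K$, and at most $16/K$ otherwise. That of $\widehat V/V>K$ is at most $1/K$. Since $\mathbf P\{nF(t)>K\}\le e^{-K}$ and $h_0\to0$ in probability, the first assertion follows.

On $\Omega_K$, Lemmas 2.1 and 2.2 give $c_KR(h)\le\Lambda(\alpha)\le C_KR(h)$. If $Z$ is small enough, Theorem 3.1 yields $\mathbf{ISE}(\alpha)\ge c_KR(h)/2$. Hence $|\mathbf{CV}(\alpha)-\gamma-\mathbf{ISE}(\alpha)|\le C_KZ\,\mathbf{ISE}(\alpha)$ for all $\alpha$, which proves (3.10).

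At the integer $\lceil\alpha_0\rceil$ we have $R\le3R_0$. Comparing the values of $\mathbf{CV}$ there and at $\alpha_{\rm cv}$, we find that $x=R(\alpha_{\rm cv}^{-1/2})/R_0$ satisfies

$$c_Kx-Zx^{15/16}\le C_K(1+Z).$$

Thus $x\le C_K(1+Z)^{16}$. Since $\mathbf{ISE}(\alpha_{\rm cv})\le(C_Kx+Zx^{15/16})R_0$, (3.11) follows. $\square$

## 4. Upper bounds for cross-validation

### 4.1. Asymptotic optimality

**Theorem 4.1.** *If the density $f\in L_2(\mathbb R_+)$ satisfies (2.1) or (2.2), then $\rho_n^{\rm cv}\to1$ in probability.*

**Proof.** By (3.4) and Corollary 3.1, it suffices to prove for each $K$ that $\eta\,1\{t\text{ regular}\}\to0$ in probability. Note that $nV\ge D\ge\Phi(t)$, and that $\Phi(t)$ is bounded away from zero when $F(t)\le1/2$.

Assume (2.1). By (3.2), it is enough to show that $\theta\to0$ in probability. We have $\theta\le1/\{nt\Phi(t)\}$, which tends to zero if the support of $f$ stays away from the origin. Otherwise $t\to0$. For $0<\varepsilon\le1/2$ and sufficiently small $t$,

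$$\frac{F(t)}t\le\sum_{j\ge0}2^{-j}\{\Phi(2^{-j-1}t)-\Phi(2^{-j}t)\}\le\varepsilon\,\Phi(t)\sum_{j\ge0}\Big(\frac{1+\varepsilon}2\Big)^j\le4\varepsilon\,\Phi(t).$$

Thus $\theta\le4\varepsilon/\{nF(t)\}$, and $\theta\to0$ in probability.

Now assume (2.2). Given $\varepsilon>0$, choose $x_\varepsilon$ so that $f(x)\le\varepsilon x^{-1/5}\Phi(x/2)^{3/5}$ for $x\le x_\varepsilon$. For regular $t$,

$$\Phi(x/2)\le\Phi(t)+2F(t)/x\le2KnV\max(1,t/x).$$

So on $(0,x_\varepsilon]$ the density of $\nu$ with respect to $dx/x$ is at most

$$2f(x)\min(1,x/t)\le C_K\,\varepsilon\,t^{-1/5}(nV)^{3/5}.$$

By (3.1), the contribution of this interval to $\eta$ is at most

$$C_K\,\varepsilon\,h_0t^{-1/5}(nV)^{-2/5}=C_K\,\varepsilon\,(\theta h_0^5/V)^{1/5}\le C_K\,\varepsilon\,\|p\|^{-2/5}.$$

By the Cauchy–Schwarz inequality, the contribution of $(x_\varepsilon,\infty)$ is at most $2\|f\|\sqrt{h_0/x_\varepsilon}/\Phi(t)$. This tends to zero in probability. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

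**Corollary 4.1.** *For a density $f\in L_2(\mathbb R_+)$, each of the following implies $\rho_n^{\rm cv}\to1$ in probability:*

1. *condition (1.2);*
2. *$f(x)=O(x^{-1/5})$ as $x\to0$;*
3. *$f$ is monotone on some interval $(0,x_0)$;*
4. *$f\in C^2(\mathbb R_+)$ and (1.3) holds.*

**Proof.** Condition (1.2) implies (2.1). In case 2, either (1.2) holds, or $\Phi(x)\to\infty$ and (2.2) holds.

In case 3, a non-decreasing $f$ is bounded near zero. A non-increasing $f$ satisfies $f(x)\log2\le\Phi(x/2)$ and $xf(x)^2\le\int_0^xf^2\to0$, which give (2.2).

In case 4, put $v(z)=f(xz)$ on $[1/2,1]$, with norms taken on that interval. Taylor's formula gives $v(1)\le C(r^{-1}\|v\|_1+r^{3/2}\|v''\|_2)$ for $0<r\le1/2$. Optimizing in $r$,

$$xf(x)^5\le C\|v\|_1^3\big(x\|v''\|_2^2+x\|v\|_1^2\big)\le C\,\Phi(x/2)^3\int_{x/2}^x\big[\{u^2f''(u)\}^2+f(u)^2\big]du.$$

The last integral tends to zero, so (2.2) holds. $\square$

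**Remark 4.1.** Under the assumptions of Theorem 4.1 or 4.2 of Mnatsakanov and Sarkisian (2012), CV is therefore asymptotically at least as good, in **ISE**, as the unknown values of $\alpha$ prescribed there. The corollary also covers the gamma densities with shape in $(1/2,1]$, for which the **MISE** is infinite. Condition (2.1) is the classical condition under which the largest term of $\sum_i1/X_i$ is negligible relative to the sum; see O'Brien (1980).

### 4.2. Arbitrary square integrable densities

When $\theta$ is not small, a few observations dominate the error, and the best $\alpha$ might fit them unusually well by chance. The next lemma shows that this is rare.

**Lemma 4.1.** *For $L\ge1$ and $\delta>0$ there is $\varepsilon>0$ such that, for every density $f\in L_2(\mathbb R_+)$ and every $n\ge2$,*

$$\mathbf P\Big\{\sum_{i=1}^n\frac t{X_i}\le L,\ \text{ and }\ \mathbf{ISE}(\alpha)\le\frac\varepsilon{n^2th}\ \text{ for some }\alpha\in\mathbb N\text{ with }h\le\varepsilon\Big\}\le\delta.$$

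**Proof.** Fix $x_2,\dots,x_n$, and put $g_{t,h}=k_\alpha(\cdot,t)+\sum_{i\ge2}k_\alpha(\cdot,x_i)$. Call a pair $(t,h)$, with $h^{-2}\in\mathbb N$, *bad* if

$$t<\min_{i\ge2}x_i,\qquad1+\sum_{i\ge2}t/x_i\le L,\qquad h\le\varepsilon,\qquad\|g_{t,h}-nf\|^2\le\varepsilon/(th).$$

Let $B$ be the set of those $t$ that occur in a bad pair. Summing over the index of the smallest observation, we see that it suffices to prove $n\int_Bf\le\delta$. By Lemma 2.1, a bad pair satisfies

$$g_{t,h}(x)\le\frac{CL}{th}\exp\Big\{-\frac ch\Big(\log\frac tx\Big)_+\Big\},\qquad g_{t,h}\ge\frac c{th}\ \text{ on }[t,te^h].\tag{4.1}$$

Take two bad pairs, labelled so that $th\le t'h'$. Then $\|g_{t,h}-g_{t',h'}\|^2\le4\varepsilon/(th)$. For small $\varepsilon$, there is therefore a point of $[t,te^h]$ at which $g_{t',h'}\ge c/(2th)$. By (4.1), this forces

$$t'h'\le C_L\,th,\qquad\log(t'/t)\le h+C_Lh'.$$

Since $th$ and $t'h'$ are now comparable, the same argument with the pairs exchanged gives $\log(t/t')\le h'+C_Lh$. As $h,h'\le\varepsilon$, any two bad pairs, in either order, satisfy

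$$C_L^{-1}\le h'/h\le C_L,\qquad|\log(t'/t)|\le C_Lh,\qquad th\,\|g_{t,h}-g_{t',h'}\|^2\le C_L\varepsilon.\tag{4.2}$$

We claim that $|\log(t'/t)|/h\to0$ as $\varepsilon\to0$, uniformly in $f$, $n$, the $x_i$ and the bad pairs. Otherwise there is a sequence of such configurations with

$$\varepsilon\to0,\qquad h'/h\to\sigma\in(0,\infty),\qquad h^{-1}\log(t'/t)\to z_*\in\mathbb R\setminus\{0\}.$$

At most $2L$ of the $x_i$ lie in $[t,2t]$. Passing to a subsequence, we may assume that their number is constant and that each $h^{-1}\log(x_i/t)$ has a limit $z_i\in[0,\infty]$.

Consider the functions $th\,g_{t,h}(te^{hz})$ and $th\,g_{t',h'}(te^{hz})$ on bounded sets of $z$. By (2.3), the points $x_i>2t$ together contribute at most $C_Le^{-c_L/h}$, and the points with $z_i=\infty$ contribute $o(1)$. Lemma 2.1 identifies the limits of the two functions, and by (4.2) these limits coincide:

$$\varphi(z)+\sum_{z_i<\infty}\varphi(z-z_i)=\varphi_\sigma(z-z_*)+\sum_{z_i<\infty}\varphi_\sigma(z-z_i).$$

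Multiplying by $z$ and integrating gives $z_*=0$. This contradiction proves the claim.

Let $0<\delta'<1$. If $B$ is not empty, fix a bad pair $(t,h)$. For sufficiently small $\varepsilon$, the claim gives $B\subset J=[te^{-\delta'h},te^{\delta'h}]$, and $|J|\le3\delta'th$. Hence

$$n\int_Bf\le\int_Jg_{t,h}+|J|^{1/2}\|g_{t,h}-nf\|\le CL\delta'+\sqrt{3\delta'\varepsilon}.$$

Choosing $\delta'$ small, and then $\varepsilon$, completes the proof. $\square$

**Theorem 4.2.** *With the supremum taken over all densities in $L_2(\mathbb R_+)$,*

$$\lim_{M\to\infty}\ \sup_f\ \limsup_{n\to\infty}\ \mathbf P(\rho_n^{\rm cv}>M)=0.$$

**Proof.** Fix $\delta\in(0,1)$, put $K=18/\delta$, and work on $\Omega_K$. All constants chosen below depend on $\delta$ only.

By (3.2) and (3.4), there is $\theta_0>0$ such that $\{\theta<\theta_0,\ Z>z_K\}\cap\Omega_K$ has probability at most $\delta+o(1)$. In view of (3.10), it remains to treat the case $\theta\ge\theta_0$.

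Since $\eta\le4$, (3.4) and (3.11) give $\mathbf{ISE}(\alpha_{\rm cv})\le C_\delta R_0$ outside an event of probability $\delta$. We now bound $\mathbf{ISE}(\alpha)$ from below, separately for $h\ge\lambda h_0$ and $h<\lambda h_0$, where $\lambda\ge1$ is a large constant.

Put $\xi=n^{-1}\delta_t+(1-n^{-1})\zeta$, and apply $T_\alpha$ and $\mathcal M$ to this measure by their integral formulas. Then

$$\widehat f_\alpha-f=(T_\alpha p-p-q)+T_\alpha\xi+\{F(t)p-n^{-1}T_\alpha p\}.$$

For $h\ge\lambda h_0$, Lemma 2.2 and the first inequality in (3.5) give

$$\|T_\alpha p-p-q\|^2=\|T_\alpha p-p\|^2+\|q\|^2-2k_\alpha(q,p)\ge(c-C_K/\lambda)R_0.$$

Next, $\mathbf E(|\mathcal M\xi(\tau)|^2\mid t)\le V$ for every $\tau$, so

$$\mathbf E\Big(\sup_{h\ge\lambda h_0}\|T_\alpha\xi\|^2\Bigm|t\Big)\le CV\int(1+\lambda^2h_0^2\tau^2)^{-3}d\tau\le CR_0/\lambda.$$

By (3.6), the third term has squared norm at most $C_KR_0/n$. So we can fix $\lambda$ such that, for large $n$, $\inf_{h\ge\lambda h_0}\mathbf{ISE}(\alpha)\ge cR_0$ outside an event of probability $\delta$.

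For the other range, note that $\sum_it/X_i=\widehat V/(\theta V)\le K/\theta_0$. Take $\varepsilon$ from Lemma 4.1 with $L=K/\theta_0$. With probability tending to one, $\lambda h_0\le\varepsilon$. Hence, outside an event of probability $\delta+o(1)$,

$$\mathbf{ISE}(\alpha)\ge\frac\varepsilon{n^2th}\ge\frac{\varepsilon\theta_0}\lambda R_0\qquad\text{for all }\alpha\in\mathbb N\text{ with }h<\lambda h_0.$$

Together these bounds give $\limsup_n\mathbf P(\rho_n^{\rm cv}>M_\delta)\le5\delta$, with $M_\delta$ independent of $f$. $\square$

## 5. A lower bound for all estimators

In this section $\widetilde f_n$ is any sequence of measurable maps from $\mathbb R_+^n$ to $L_2(\mathbb R_+)$, and $\rho_n=\rho_n(\widetilde f_n)$. The envelope $b:(0,1]\to(0,\infty)$ is non-increasing and satisfies

$$\limsup_{x\to0}x^{1/5}b(x)=\infty.\tag{5.1}$$

We first add a single peak, of unknown position and width, to a given density.

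**Lemma 5.1.** *Let $f_0\in C_c^\infty(\mathbb R_+)$ be a density, and let $M\ge1$ and $0<\varepsilon<1$. There are an integer $n>1/\varepsilon$ and a density $g\in C_c^\infty((0,\varepsilon))$ such that $g/n\le b$ on $(0,1]$, $\|g\|+\|ug'(u)\|\le\varepsilon n$, and*

$$\mathbf P_f(\rho_n>M)>\frac1{3000\sqrt M}\qquad\text{for }f=(1-n^{-1})f_0+n^{-1}g.$$

**Proof.** *The peaks.* By (5.1), we can let $x\to0$ along a sequence on which $w=x^{1/5}b(e^2x)\to\infty$. Put

$$\lambda=\min(w,x^{-1/10}),\qquad n=\lceil1/(\lambda x)\rceil,\qquad h^{-2}=4\lceil n^{2/5}\rceil,\qquad N=1/(n^2xh).$$

Then $\lambda,n\to\infty$, $h\asymp(\lambda x)^{1/5}$ and $N\asymp\lambda n^{-4/5}$.

Let $\delta=1/(100\sqrt M)$. Fix a density $\chi\in C_c^\infty(\mathbb R)$ with $\|\chi-\varphi\|_{L_2(\mathbb R)}\le\delta$ and $\chi\ge1/5$ on $[-1,1]$. For $\sigma\in\{1,2\}$ and $y\in J=[\log x,1+\log x]$, define

$$g_{\sigma,y}(u)=\frac1{\sigma hu}\,\chi\Big(\frac{\log u-y}{\sigma h}\Big),\qquad f_{\sigma,y}=(1-n^{-1})f_0+n^{-1}g_{\sigma,y}.$$

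For small $x$, each $g=g_{\sigma,y}$ is supported in $[x/e,e^2x]$ and satisfies

$$g/n\le C_\chi\lambda^{4/5}x^{-1/5}\le b(e^2x),\qquad n^{-2}\big(\|g\|^2+\|ug'(u)\|^2\big)\le C_\chi N/h^2\to0.$$

Thus only the probability bound remains to be proved.

Generate the sample from the two components of the mixture $f_{\sigma,y}$. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation comes from $g_{\sigma,y}$. Condition on this event, and write that observation as $X_i=e^v$. The index $i$ and the other observations are independent of $v$, and their joint law does not depend on $(\sigma,y)$.

*The best $\alpha$ has a small error.* For the integer $\alpha=(\sigma h)^{-2}$ we have

$$\widehat f_\alpha-f_{\sigma,y}=\frac1n\{k_\alpha(\cdot,e^v)-g_{\sigma,y}\}+\frac1n\sum_{j\ne i}\{k_\alpha(\cdot,X_j)-f_0\}.$$

By Lemmas 2.1 and 2.2, the mean squared norm of the second term is at most

$$\frac{A_\alpha}n\int\frac{f_0(u)}u\,du+\|T_\alpha f_0-f_0\|^2=O(n^{-4/5})=o(N).$$

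Let $\mathcal E$ be the event that its norm is at most $\delta\sqrt N$ for both values of $\sigma$. This event does not involve $v$, and $\mathbf P(\mathcal E)\to1$.

Suppose that $|v-y|\le\delta h$, and put $z_0=(v-y)/(\sigma h)$. By Lemma 2.1, the norm of the first term is

$$\frac{\|\varphi(\cdot-z_0)-\chi\|_{L_2(\mathbb R)}+o(1)}{n\sqrt{\sigma he^y}}\le\{2\delta+o(1)\}\sqrt N,$$

uniformly in $v$ and $y$. So for small $x$,

$$\inf_{\alpha\in\mathbb N}\|\widehat f_\alpha-f_{\sigma,y}\|\le4\delta\sqrt N\qquad\text{on }\mathcal E\cap\{|v-y|\le\delta h\}.\tag{5.2}$$

*No estimator has a small error for both widths.* Uniformly in $y$,

$$\|g_{\sigma,y}\|^2\sim\|\chi\|_{L_2(\mathbb R)}^2/(\sigma he^y),$$

and $\|\chi\|_{L_2(\mathbb R)}\ge1/2$. Hence, if $y_1,y_2\in J$ are within $\delta h$ of $v$ and $x$ is small,

$$\|f_{1,y_1}-f_{2,y_2}\|\ge\frac{\|g_{1,y_1}\|-\|g_{2,y_2}\|}n\ge\frac{1-2^{-1/2}-o(1)}{2\sqrt e}\sqrt N>\frac2{25}\sqrt N.$$

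For every sample there is therefore a value of $\sigma$ such that $\|\widetilde f_n-f_{\sigma,y}\|>\sqrt N/25$ for all $y\in J$ with $|y-v|\le\delta h$. On $\mathcal E$, by (5.2), the ratio computed at each of these $f_{\sigma,y}$ exceeds $(100\delta)^{-2}=M$.

Under $f_{\sigma,y}$, the density of $v$ is at least $1/(10h)$ on $|v-y|\le\delta h$. Integrating first over $y$, and then over those $v\in J$ at distance at least $\delta h$ from its endpoints, we obtain

$$\frac12\sum_{\sigma=1}^2\int_J\mathbf P_{f_{\sigma,y}}(\rho_n>M)\,dy\ge\frac{\mathbf P(\mathcal E)}{2e}\,(1-2\delta h)\,\frac{2\delta h}{10h}\longrightarrow\frac\delta{10e}>\frac\delta{30}.$$

Since $|J|=1$, some pair $(\sigma,y)$ has the required property. $\square$

To obtain one density that works for infinitely many $n$, we superpose perturbations at widely separated scales, a device familiar from Devroye (1983).

**Theorem 5.1.** *Let $b:(0,1]\to(0,\infty)$ be non-increasing and satisfy (5.1). For every sequence of estimators $\widetilde f_n$ there is a density $f\in C^\infty(\mathbb R_+)\cap L_2(\mathbb R_+)$ which vanishes on $[2,\infty)$, satisfies (1.4) and $f\le b$ on $(0,1]$, and for which*

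$$\limsup_{n\to\infty}\mathbf P_f\{\rho_n(\widetilde f_n)>M\}\ge\frac1{3000\sqrt M}\qquad\text{for every }M\ge1.$$

*In particular, $\limsup_n\mathbf E_f\,\rho_n(\widetilde f_n)=\infty$.*

**Proof.** For fixed $n$ and $M$, the set of densities

$$\mathcal O(n,M)=\{f:\mathbf P_f(\rho_n>M)>1/(3000\sqrt M)\}$$

is relatively open in $L_1\cap L_2$. Indeed, suppose that $f_l\to f$ in both norms. Then the laws of the samples converge in total variation. A sample for which $\|\widetilde f_n-f\|^2>M\|\widehat f_\alpha-f\|^2$ for some $\alpha$ satisfies the same inequality with $f_l$ for all large $l$. Fatou's lemma now gives the openness.

Let $(M_j)$ list every rational number in $[1,\infty)$ infinitely often. Start from a density $f^{(0)}\in C_c^\infty((1,2))$. Apply Lemma 5.1 to $f^{(j-1)}$, $M_j$ and $\varepsilon_j$ to obtain

$$f^{(j)}=(1-n_j^{-1})f^{(j-1)}+n_j^{-1}g_j\in\mathcal O(n_j,M_j).$$

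Here we take $\varepsilon_j\le2^{-j}$ to the left of the support of $f^{(j-1)}$. In the norm $\|v\|_*=\|v\|_{L_1}+\|v\|+\|uv'(u)\|$ we have

$$\|f^{(j)}-f^{(j-1)}\|_*\le\varepsilon_j\big(\|f^{(j-1)}\|_*+2\big).$$

So the $\varepsilon_j$ can be chosen successively so small that $f^{(j)}$ converges in this norm to a density $f$ belonging to every $\mathcal O(n_j,M_j)$.

On each half-line $[x,\infty)$ with $x>0$, the limit is a constant multiple of some $f^{(j)}$, so it is smooth. The peaks have disjoint supports, so $f\le b$ on $(0,1]$. Since $n_j\to\infty$, the probability bound holds for rational $M$, and then for all $M$ by approximation from above. Finally, $\limsup_n\mathbf E_f\rho_n\ge\sqrt M/3000$ for every $M$. $\square$

Combining Corollary 4.1 with Theorem 5.1 gives the threshold.

**Corollary 5.1.** *Let $b:(0,1]\to(0,\infty)$ be non-increasing, and let $\mathcal F_b$ be the class of square integrable densities with $f\le b$ on $(0,1]$. The following are equivalent:*

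1. *$b(x)=O(x^{-1/5})$ as $x\to0$;*
2. *$\rho_n^{\rm cv}\to1$ in probability for every $f\in\mathcal F_b$;*
3. *there are estimators $\widetilde f_n$ such that, for every $f\in\mathcal F_b$, $\mathbf P_f\{\rho_n(\widetilde f_n)>M_f\}\to0$ for some finite constant $M_f$.*

**Remark 5.1.** Of the three integral conditions (1.2)–(1.4), each of the first two makes optimal tuning possible by itself, while the third does not. Theorems 4.2 and 5.1 also show that $\sup_f\limsup_n\mathbf P(\rho_n^{\rm cv}>M)$ tends to zero as $M\to\infty$, but not faster than $M^{-1/2}$. We have not determined its exact order. Our upper bounds hold in probability, and almost sure versions are not claimed.
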